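# A Short Proof of the Error Bound for Constrained Successive Rejects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the constrained, fixed budget, pure exploration bandit problem of Faizal and Nair (2022). Their main theorem bounds the probability of error of the Constrained-SR algorithm, and is proved through a case analysis of two-armed and three-armed instances. We derive the bound from one deterministic observation: if all estimates are accurate to within $\varepsilon$ and the optimal arm is rejected, then every surviving arm has gap at most $3\varepsilon$. A union bound finishes the proof. The algorithm, the assumptions and the exponent are those of the original analysis, and the prefactor improves from order $K^3$ to order $K^2$, where $K$ is the number of arms.

## 1 Introduction

In a pure exploration multi-armed bandit (MAB) problem, a learner samples from several unknown distributions in order to name the best one. Often, 'best' involves more than one attribute. An investor, for instance, may want the most profitable portfolio among those whose risk is tolerable. Faizal and Nair (2022) model this by asking the learner to minimize one attribute subject to a threshold on another, using a fixed number of samples. The learner must also report whether any arm meets the threshold.

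Their algorithm, Constrained-SR, repeatedly rejects the arm with the largest estimated gap from the arm that currently looks optimal, which we call the *leader*. The difficulty in its analysis is that the leader may be the wrong arm. An infeasible leader can have an arbitrarily good objective value, so the estimated gaps may be far from the true gaps even when every attribute is estimated well.

The original proof sums over pairs of competing arms, and reduces the problem to a two-armed lemma and a three-armed lemma. Each is proved separately for feasible and infeasible instances. For feasible instances, both lemmas branch over three types of arms, and the three-armed lemma branches further on ties and on the type of the leader. Tail bounds are then derived branch by branch.

We avoid this by bounding a single estimated gap. Whichever arm leads, the estimated gap *of the optimal arm* is small. If the optimal arm is rejected anyway, the rejection rule confines the estimates of all the survivors to one quadrant, and this bounds all their true gaps at once. The argument needs no sub-instances and no classification of the competing arms, and it invokes concentration once.

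Section 2 sets up the problem, Section 3 contains the algorithm, the theorem and its complete proof, and Section 4 concludes. The two appendices are supplementary, and the proof does not rely on them.

**Related literature:** The Successive Rejects schedule is due to Audibert, Bubeck, and Munos (2010), as is the observation that one of the $k$ worst arms is present in phase $k$. Arguing deterministically on an event where all estimates are accurate is a standard device. We borrow it from the analyses of gap-based elimination by Bubeck, Wang, and Viswanathan (2013) for the top $m$ arms, and by Kone, Kaufmann, and Richert (2024) for Pareto sets.

Our closest reference is Faizal and Nair (2022), which contains the only earlier proof of the theorem that we know of. Among later works, Li et al. (2026) write the gap of a feasible instance in the min–max form used below. They analyse a different rule, which discards infeasible-looking arms first, in a linear model with a feasible arm. Their bound depends on the smallest gap, and their proof retains the three arm types. Other fixed budget algorithms for constrained problems are given by Bian and Tan (2025) for linear bandits, and by Mukherjee and Moharir (2026) for grouped bandits.

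## 2 Problem formulation

There are $K\ge2$ arms and a budget of $T>K$ pulls. Each pull of arm $i$ returns an independent sample from an unknown distribution $\nu(i)$. This distribution determines an objective attribute $\mu_1(i)$ and a constraint attribute $\mu_2(i)$. The only statistical assumption is that, for $r\in\{1,2\}$, there is a known constant $a_r>0$ and an estimator $\hat\mu_{r,n}(i)$, computed from $n$ i.i.d. samples of arm $i$, such that
$$
\mathbb P\big(|\hat\mu_{r,n}(i)-\mu_r(i)|\ge t\big)\le 2\exp(-a_rnt^2)\qquad\text{for all }t>0. \tag{1}
$$

Given a threshold $\tau$, we represent arm $i$ by the point
$$
x_i=\sqrt{a_1}\,\mu_1(i),\qquad y_i=\sqrt{a_2}\,\big(\mu_2(i)-\tau\big).
$$
Arm $i$ is *feasible* if $y_i\le0$, and the instance is feasible if some arm is. In a feasible instance, the *optimal* arm minimizes $x_i$ over the feasible arms. In an infeasible instance, it minimizes $y_i$. As in Faizal and Nair (2022), the optimal arm is assumed unique and is labelled 1. The learner outputs an arm and a feasibility flag for the instance, and $e_T$ is the probability that at least one of these is wrong.

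If $i$ is optimal in the instance formed by arms $i$ and $j$, the *gap* of $j$ relative to $i$ is
$$
\Delta(i,j)=\min\{|y_i|,\ \delta(i,j)\},\qquad
\delta(i,j)=\begin{cases}\max\{x_j-x_i,\ y_j\}, & y_i\le0,\\ y_j-y_i, & y_i>0.\end{cases} \tag{2}
$$
This is the gap of Faizal and Nair, who write the first line as three cases. Indeed, the maximum equals $x_j-x_i$ when $j$ is feasible, equals $y_j$ when $j$ is infeasible with $x_j\le x_i$, and appears as such in their remaining case.

## 3 The Constrained-SR algorithm

We first recall the algorithm, and then state and prove its performance guarantee.

**Algorithm description:** Let $A_1=\{1,\dots,K\}$, $n_0=0$, and
$$
\overline{\log}(K)=\frac12+\sum_{i=2}^K\frac1i,\qquad
n_k=\left\lceil\frac{T-K}{\overline{\log}(K)\,(K+1-k)}\right\rceil .
$$
Phase $k=1,\dots,K-1$ proceeds as follows.

1. Pull each arm $j\in A_k$ a further $n_k-n_{k-1}$ times, and form the estimate $(\hat x_j,\hat y_j)$ from its $n_k$ samples.
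2. Let the leader $\ell$ be the arm of $A_k$ that is optimal according to these estimates. For $j\in A_k\setminus\{\ell\}$, let $g_j$ be the gap $\Delta(\ell,j)$ evaluated at the estimates.
3. Consider the arms of $A_k\setminus\{\ell\}$ that maximize $g_j$. If any of them has $\hat y_j>0$, reject the one with the largest $\hat y_j$. Otherwise, reject the one with the largest $\hat x_j$. The other arms of $A_k$ form $A_{k+1}$.

Any remaining ties are resolved arbitrarily. The algorithm outputs the arm in $A_K$, and declares the instance feasible exactly when the last estimate of that arm has $\hat y\le0$.

*Remark:* This is Algorithm 1 of Faizal and Nair (2022). One sentence of their text ranks arms by the estimate of $\delta$. Their pseudocode and detailed proofs use the estimate of $\Delta$, and so do we.

**Performance evaluation:** Label the non-optimal arms so that $\Delta(1,2)\le\dots\le\Delta(1,K)$, and let
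$$
H_2=\max_{2\le i\le K}\frac{i}{\Delta^2(1,i)}.
$$
We assume $\Delta(1,2)>0$, since otherwise $H_2=\infty$ and the bounds below are trivial.

**Theorem 1.** *For every $T>K$, Constrained-SR satisfies*
$$
e_T\le 4K(K-1)\exp\left(-\frac{T-K}{9H_2\,\overline{\log}(K)}\right). \tag{3}
$$
*In particular, for $T\ge2K$, with $c(K)=4K(K-1)$ and $\beta=1/18$,*
$$
e_T\le c(K)\exp\left(-\frac{\beta T}{H_2\,\overline{\log}(K)}\right). \tag{4}
$$

Two comments relate this to Theorem 2 of Faizal and Nair (2022).

- Tracing the constants through their proof gives (3) with the prefactor $10K^3+2$. Thus (3) implies their bound for every instance and every budget.
- They state their theorem in the form (4), replacing $T-K$ by a multiple of $T$ in the last step. That step needs a proviso such as $T\ge2K$: Appendix A shows that no universal $\beta$ makes (4) true at $T=K+1$. If $H_2\ge1$, no proviso is needed, since (3) then gives (4) for all $T>K$ with $\beta=1/9$ and $c(K)=4K^2e^{K/9}$.

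**Proof of Theorem 1:** All that we need to know about the rejection rule is the following deterministic fact.

**Lemma 2.** *Suppose that in phase $k$ we have $|\hat x_j-x_j|\le\varepsilon$ and $|\hat y_j-y_j|\le\varepsilon$ for all $j\in A_k$, and that arm 1 is rejected. Then $\Delta(1,j)\le3\varepsilon$ for all $j\in A_k\setminus\{1\}$.*

*Proof.* Since $\Delta(1,j)\le|y_1|$, we may assume that $|y_1|>\varepsilon$.

Suppose $y_1>\varepsilon$. Then every $j\in A_k$ has $y_j\ge y_1$, and hence $\hat y_j>0$. So the leader minimizes $\hat y_j$, the gap $g_j$ is nondecreasing in $\hat y_j$, and step 3 rejects an arm with the largest $\hat y_j$. Thus $\hat y_j\le\hat y_1$, which gives $\Delta(1,j)\le y_j-y_1\le2\varepsilon$.

Suppose $y_1<-\varepsilon$. Then $\hat y_1<0$, so the leader has $\hat y_\ell\le0$ and $\hat x_\ell\le\hat x_1$. On the other hand, the optimality of arm 1 gives $y_\ell>0$ or $x_\ell\ge x_1$. Therefore
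$$
0\le g_1=\min\{-\hat y_\ell,\ \hat x_1-\hat x_\ell\}\le2\varepsilon. \tag{5}
$$
We claim that every $j\in A_k$ satisfies
$$
\hat x_j\le\hat x_1\qquad\text{and}\qquad\hat y_j\le g_1. \tag{6}
$$
Indeed, an arm $j$ that violates either inequality is not the leader, and comparison with (5) shows that
$$
g_j=\min\big\{-\hat y_\ell,\ \max\{\hat x_j-\hat x_\ell,\ \hat y_j\}\big\}\ge g_1 .
$$
Since arm 1 is among the maximizers in step 3, so is $j$. But $\hat x_j>\hat x_1$ or $\hat y_j>0>\hat y_1$, and either inequality prevents step 3 from selecting arm 1. This contradiction proves (6).

By (5) and (6), $x_j-x_1\le2\varepsilon$ and $y_j\le3\varepsilon$. Hence $\Delta(1,j)\le3\varepsilon$. ∎

To deduce the theorem, draw the samples of every arm in advance. Let $\varepsilon_k$ be the largest absolute error among the $2K$ estimates $\hat x_j,\hat y_j$ computed from the first $n_k$ samples of each arm, whether or not that arm reaches phase $k$. By (1),
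$$
\mathbb P(\varepsilon_k\ge t)\le4K\exp(-n_kt^2).
$$

The set $A_k$ has $K+1-k$ elements, so it contains an arm $j\ge K+1-k\ge2$. If arm 1 is rejected in phase $k$, Lemma 2 therefore gives
$$
\varepsilon_k\ge\tfrac13\,\Delta(1,K+1-k). \tag{7}
$$
If arm 1 survives but the flag is wrong, then $\varepsilon_{K-1}\ge|y_1|\ge\Delta(1,2)$, so (7) holds with $k=K-1$. Thus every error implies (7) for some $k$, and
$$
e_T\le4K\sum_{k=1}^{K-1}\exp\left(-\frac{n_k\,\Delta^2(1,K+1-k)}{9}\right).
$$
By the definitions of $n_k$ and $H_2$, we have $n_k\,\Delta^2(1,K+1-k)\ge(T-K)/(H_2\,\overline{\log}(K))$ for every $k$. This proves (3). Finally, (4) follows because $T-K\ge T/2$ when $T\ge2K$. ∎

## 4 Concluding Remarks

Since Lemma 2 is deterministic, it carries over to several constraints $\mu_r(i)\le\tau_r$, $r=2,\dots,M$. Set $y_i=\max_r\sqrt{a_r}\,(\mu_r(i)-\tau_r)$, and define optimality, the gaps and the algorithm from $(x_i,y_i)$ as before. The error in a maximum is at most the largest error in its terms. So if every attribute satisfies (1), then (3) holds with the prefactor $2MK(K-1)$.

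Faizal and Nair also prove a lower bound for two arms, for which Appendix B gives a short argument. We do not address their conjectured lower bound for $K$ arms.

## Appendix A: Budgets close to $K$

We show that (4) cannot hold for all instances and all $T>K$ with a universal $\beta>0$, whatever the function $c(K)$.

Take $T=K+1$, so that $n_k=1$ in every phase. Let $a_1=a_2=1$, $\tau=0$ and $d>0$. Arm $i$ returns a Gaussian with mean $x_i=(i-1)d$ and variance $1/2$, together with the constant $y_i=-Kd$. Sample means satisfy (1), the gaps are $\Delta(1,i)=(i-1)d$, and $H_2=2/d^2$.

Each arm is pulled once, and the algorithm outputs the arm with the smallest $\hat x_i$. Since $\hat x_2-\hat x_1$ is Gaussian with mean $d$ and variance 1,
$$
e_T\ge\mathbb P(\hat x_2<\hat x_1)=\exp\big(-(1+o(1))\,d^2/2\big)\qquad\text{as }d\to\infty .
$$
Thus (4) would force $\beta\le\overline{\log}(K)/(K+1)$ for every $K$, and this quantity tends to 0.

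## Appendix B: The two-armed lower bound

Let $K=2$, and let the arms be Gaussian with mean $(\mu_1(i),\mu_2(i))$ and covariance $\mathrm{diag}\big(\tfrac1{2a_1},\tfrac1{2a_2}\big)$. Theorem 1 of Faizal and Nair (2022) states that an algorithm with $e_T\to0$ on all such instances satisfies
$$
\limsup_{T\to\infty}-\tfrac1T\log e_T\le\Delta^2(1,2).
$$
We use the same change of measure as they do, but exhibit one alternative instance instead of optimizing over all of them.

*Proof.* Fix $d>\Delta(1,2)$ with $d\ne y_2-y_1$, and modify $\nu$ as follows. If $d>|y_1|$, move $y_1$ by $d$ so that the feasibility of arm 1 is reversed. Otherwise $d>\delta(1,2)$. In that case, if $y_1\le0$, raise $x_1$ and lower $y_2$ by $d$, and if $y_1>0$, raise $y_1$ by $d$. The resulting instance $\nu'$ has a unique optimal arm, and its correct output differs from that of $\nu$. Moreover, $\mathrm{KL}(\nu'(i),\nu(i))\le d^2$ for both arms.

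Let $N_i$ count the pulls of arm $i$, and let $\mathrm{kl}$ denote the binary relative entropy. Lemma 1 of Kaufmann, Cappé, and Garivier (2016) states that, for mutually absolutely continuous arm distributions and any event $E$ determined by the run,
$$
\sum_i\mathbb E_{\nu'}[N_i]\,\mathrm{KL}(\nu'(i),\nu(i))\ge\mathrm{kl}\big(\mathbb P_{\nu'}(E),\mathbb P_\nu(E)\big).
$$
Take $E$ to be the event that the output is wrong for $\nu$, so that $\mathbb P_\nu(E)=e_T$ and $\mathbb P_{\nu'}(E)\to1$. Since $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$, we obtain
$$
Td^2\ge(1-o(1))\log(1/e_T)-\log2 .
$$
Divide by $T$, let $T\to\infty$, and then let $d\downarrow\Delta(1,2)$. ∎
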